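\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ls}{\mathsf L}
\newcommand{\eps}{\overline\epsilon}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Reconstruction of Linear-Threshold Networks from Any Informative Data in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses the identification of the time constant, weights and saturation level of a linear-threshold network from $T$ samples with bounded noise. The method of Wang and Cort\'es requires a rank condition at every candidate time constant, and its cost is bounded by $T^{3.34}$ for a fixed network size. We give a deterministic algorithm whose cost is nearly linear in $T$ and which needs no condition on the data. The distance from its output to the set of models that fit the noise-free data is at most proportional to the noise level. Its identification error is therefore linear in the noise whenever vanishing error can be guaranteed at all. For small noise, the error constant is optimal up to an explicit factor. The main subroutine fits the model within a factor $1+\delta$ of a prescribed tolerance in time of order $T/\delta^2$. Under the Hitting Set conjecture, neither exponent can be improved. For random data we obtain explicit error constants from a nearly minimal number of samples.
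\end{abstract}

\begin{IEEEkeywords}
Linear-threshold networks; system identification; bounded noise; computational complexity.
\end{IEEEkeywords}

\section{Introduction}

The firing rate of a population of neurons is non-negative and cannot grow without bound. Linear-threshold networks build both facts into a piecewise-affine model of interacting populations \cite{DA,NC}. Before such a model can serve for prediction or control, its parameters have to be estimated from noisy recordings. A recording does not reveal when a population is saturated: this depends on the time constant and on the saturation level, both of which are unknown. The estimation problem is therefore non-convex. We determine which data sets allow it to be solved, and at what cost.

\subsubsection*{Literature review}
The closest work is that of Wang and Cort\'es \cite{WC}. For each candidate time constant, they detect the saturated measurements and fit the others by least squares. For $n$ nodes and $T$ samples, \cite[Theorem IV.5]{WC} gives exact recovery from noise-free data at a stated cost of $\mathcal O((nT)^{3.34})$ operations, and \cite[Theorem V.2]{WC} gives an error linear in the noise level. Both theorems assume a rank condition for all candidate time constants. The second also assumes an eigenvalue bound at the computed estimate. We know of no later improvement of these theorems. Recent related work treats known saturation functions with designed inputs \cite{APPS}, linearly parameterized analytic systems \cite{MGDL}, and static measurements clipped at a known level \cite{AFRT}.

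A single rectified linear unit can be fitted exactly by linear programming, whereas its least-squares fit is NP-hard \cite{GKMR}. Froese, Hertrich and Niedermeier \cite{FHN} showed that its maximum error can also be minimized by linear programming. We combine their inequality formulation with the saturation test of \cite{WC}. In contrast with \cite{FHN}, the set of inequalities to be imposed here depends on an unknown parameter. We also borrow three standard ideas: branching on a basis of a linear program \cite{Mat}, polyhedral error bounds \cite{Hof,Rob}, and two-point lower bounds from set-membership estimation \cite{MV}. The term \emph{informative} follows \cite{vW}.

\subsubsection*{Statement of contributions}
Our main result, Theorem~\ref{th:main}, improves the theorems of \cite{WC} in three respects. First, it replaces the rank and eigenvalue conditions by a condition that is necessary for any method. Second, it lowers the exponent of $T$ from $3.34$ to $1$. The reason is that a small infeasibility certificate must contain a nearly saturated measurement, and one such measurement reduces the search to logarithmically many intervals. Third, for small noise, its error is within an explicit factor of the best possible on the given data. Theorem~\ref{th:lower} shows that our trade-off between cost and accuracy of fit is optimal. It is the only result that depends on a conjecture. Finally, Proposition~\ref{pr:random} gives a nearly optimal sample size for random data, in a setting where the bound of \cite{WC} can be exponential in $n$.

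\subsubsection*{Notation}
For $s\ge0$, we write $[z]_0^s=\min\{s,\max\{0,z\}\}$, applied entrywise to vectors. The $i$th entry of $x$ is $x[i]$. A matrix $H$ has rows $h_i^\top$, and $\|H\|_\infty=\max_i\|h_i\|_1$. Distances between parameters are taken in an arbitrary fixed norm $\|\cdot\|$. The symbol $\poly$ stands for a universal polynomial.

\section{Problem Formulation}

As in \cite{WC}, we work with the Euler discretization of the firing rate dynamics,
\begin{equation}\label{eq:model}
x^+=\alpha x+[Wx+Bu]_0^s,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
\end{equation}
where $\alpha\in(0,1)$ encodes the time constant and $s\ge0$. Let $d=n+m$, $p=(x,u)\in\mathbb R^d$, $H=[W\ B]$ and $\theta=(\alpha,H)$. Prior knowledge is described by a set $\Hc$ of matrices in which each entry is declared free, non-negative, non-positive or zero. This covers Dale's law with known cell types, and networks with or without self-loops. Let $\Hc_R=\{H\in\Hc:\|H\|_\infty\le R\}$.

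A data set consists of pairs $(p(k),x^+(k))$, $k=1,\dots,T$, which need not lie on one trajectory. The noise-free data satisfy \eqref{eq:model} with parameters $\theta^\star\in(0,1)\times\Hc$ and $s^\star$. The measured data differ from them by at most $\eps\ge0$ in each coordinate of $p(k)$ and $x^+(k)$.

\begin{problem}
Estimate $\theta^\star$ and $s^\star$ from the measured data and the bound $\eps$.
\end{problem}

We call $j=(i,k)$ an \emph{entry} of a data set, and define
\[
x_j=x(k)[i],\quad r_j(\alpha)=x^+(k)[i]-\alpha x_j,\quad z_j(H)=h_i^\top p(k),\quad M(\alpha)=\max_j r_j(\alpha).
\]
The functions $r_j$ are affine, $z_j$ is linear and $M$ is convex. The \emph{misfit} of $\theta\in[0,1]\times\Hc$ is
\[
\Jc(\theta)=\min_{s\ge0}\max_j\big|r_j(\alpha)-[z_j(H)]_0^s\big|.
\]
We write $\Jc_0$ for the misfit on the noise-free data and $\Jc_\epsilon$ for the misfit on the measured data. The set of exact fits is
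\[
\Theta=\{\theta\in[0,1]\times\Hc:\Jc_0(\theta)=0\}.
\]
The data are \emph{informative} if $\Theta=\{\theta^\star\}$. We include $\alpha=0$ and $\alpha=1$ because noise makes them indistinguishable from nearby interior values.

\begin{remark}[The rank condition]\label{rm:rank}
Let $\mathcal M(\alpha)$ be the set of entries with $r_j(\alpha)\notin\{0,M(\alpha)\}$. Assumption 1 of \cite{WC} requires, for every $\alpha\in(0,1)$, that
\begin{equation}\label{eq:rank}
(a,G)\mapsto\big(ax_j+z_j(G)\big)_{j\in\mathcal M(\alpha)\cap\mathcal M(\alpha^\star)}
\end{equation}
be injective on pairs with $G[i,i]=0$ for all $i$. An exact fit satisfies $r_j(\alpha)=z_j(H)$ on $\mathcal M(\alpha)$, so \eqref{eq:rank} sends $\theta-\theta^\star$ to zero. For networks without self-loops, the condition thus makes $\theta^\star$ the only exact fit with $\alpha\in(0,1)$. If it also holds at the two endpoints, the data are informative. Section~\ref{sec:example} shows that the converse fails. \hfill$\square$
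\end{remark}

\section{Linear Feasibility for Parameter Identification}

In this section and the next, the data set is arbitrary. We fix a tolerance $\eta\ge0$, an accuracy $\delta\in(0,1]$ and a bound $R\ge0$, and put $\eta'=(1+\delta)\eta$.

\subsection{Eliminating the saturation level}

\begin{lemma}[Sublevel sets of the misfit]\label{lm:sub}
One has $\Jc(\alpha,H)\le\eta$ if and only if every entry satisfies
\begin{subequations}\label{eq:sub}
\begin{align}
&r_j\ge-\eta,\label{eq:suba}\\
&z_j\ge r_j-\eta\quad\text{or}\quad r_j\le\eta,\label{eq:subb}\\
&z_j\le r_j+\eta\quad\text{or}\quad M-r_j\le2\eta.\label{eq:subc}
\end{align}
\end{subequations}
Moreover, $\Jc$ is continuous and piecewise affine.
\end{lemma}

\begin{proof}
Write $c_j=[z_j]_0^s$. Suppose that $|c_j-r_j|\le\eta$ for all $j$. Then \eqref{eq:suba} follows from $c_j\ge0$. If $r_j>\eta$, then $c_j>0$, and so $z_j\ge c_j\ge r_j-\eta$. Also $s\ge\max_jc_j\ge M-\eta$. If $M-r_j>2\eta$, then $c_j\le r_j+\eta<s$, and so $z_j\le c_j\le r_j+\eta$.

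Conversely, assume \eqref{eq:sub} and take $s=\max\{0,M-\eta\}$. The two alternatives in \eqref{eq:subb} give $c_j\ge\min\{z_j,s\}\ge r_j-\eta$ and $c_j\ge0\ge r_j-\eta$, respectively. Since $r_j+\eta\ge0$, those in \eqref{eq:subc} give $c_j\le\max\{0,z_j\}\le r_j+\eta$ and $c_j\le s\le r_j+\eta$.

As the equivalence holds for every $\eta\ge0$,
\[
\Jc=\max_j\max\big\{0,\,-r_j,\,\min\{r_j-z_j,r_j\},\,\min\{z_j-r_j,(M-r_j)/2\}\big\},
\]
which proves the last claim.
\end{proof}

\subsection{A linear system for each interval}

Let $I$ be the closed, possibly empty, interval of all $\alpha\in[0,1]$ that satisfy \eqref{eq:suba} for every $j$. For a closed interval $Q\subseteq I$, define
\[
\mathcal Z(Q)=\{j:r_j\le\eta'\text{ on }Q\},\qquad
\mathcal S(Q)=\{j:M-r_j\le2\eta'\text{ on }Q\}.
\]
By convexity, membership can be tested at the endpoints of $Q$. Let $\Ls(Q)$ be the linear system
\begin{align*}
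&\alpha\in Q\cap(0,1),\quad H\in\Hc_R,\\
&z_j(H)\ge r_j(\alpha)-\eta\quad\text{for }j\notin\mathcal Z(Q)&&\text{(lower constraints)},\\
&z_j(H)\le r_j(\alpha)+\eta\quad\text{for }j\notin\mathcal S(Q)&&\text{(upper constraints)}.
\end{align*}

\begin{lemma}[Solutions and certificates]\label{lm:cert}
The system $\Ls(Q)$ has the following properties.
\begin{enumerate}[label=\textbf{\alph*}.]
\item Every solution satisfies $\Jc(\theta)\le\eta'$.
\item At most $3n$ linear programs, each with at most $2d+2$ variables and $\mathcal O(T+d)$ constraints, produce either a solution or a \emph{certificate}. A certificate is a set $\mathcal A$ of at most $4d+2$ entries such that $\Ls(Q)$ is infeasible even after deleting all upper constraints indexed outside $\mathcal A$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{a}. A solution satisfies \eqref{eq:sub} with $\eta'$ in place of $\eta$.

\textbf{b}. Express $\|h_i\|_1\le R$ as $-v\le h_i\le v$ and $\mathbf 1^\top v\le R$. The constraints of node $i$, together with $\alpha\in Q$, define a polytope $P_i$ in the $2d+1$ variables $(\alpha,h_i,v)$. Relax its lower and upper constraints by a common slack $t\ge0$ and minimize $t$. If the optimum is positive, a basic optimal dual solution selects at most $2d+2$ constraints that already force $t>0$. The upper constraints among them form a certificate.

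If no $P_i$ is empty, minimize and maximize $\alpha$ over each $P_i$, with optimal values $a_i$ and $b_i$. If $[\max_ia_i,\min_ib_i]$ meets $(0,1)$, let $\alpha$ be its midpoint. Interpolating between the two optimizers in $P_i$ gives a suitable $h_i$ for each $i$. Otherwise, basic optimal dual solutions select at most $2d+1$ constraints that imply $\alpha\ge\max_ia_i$, and at most $2d+1$ that imply $\alpha\le\min_ib_i$. The upper constraints among them form a certificate.
\end{proof}

\section{Fitting the Firing Rate Model}

The alternatives in \eqref{eq:sub} can switch at order $nT$ values of $\alpha$. We show here that far fewer intervals need to be examined.

\subsection{Covering an interval}

Let $\Lambda=1+2\max_j|x_j|$. For a closed interval $J\subseteq[0,1]$ of positive length, we define a cover $\mathcal C(J)$ by a dyadic construction of Whitney type. If $\eta>0$, cut $J$ at its midpoint and at the points whose distance to the nearer endpoint is $2^\ell\eta/\Lambda$, $\ell=0,1,\dots$. Then divide each resulting piece into $\lceil4/\delta\rceil$ equal closed intervals. If $\eta=0$, the cover consists of $J$ and its two endpoints, viewed as intervals. A single point is covered by itself, and $\mathcal C(\emptyset)=\emptyset$. Each cover has at most $K$ members, where
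\begin{equation}\label{eq:K}
K=\mathcal O\big(\delta^{-1}\log(2+\Lambda/\eta)\big)\ \text{ if }\eta>0,\qquad K=3\ \text{ if }\eta=0.
\end{equation}

\begin{lemma}[Slow variation]\label{lm:cover}
Every $\alpha\in J$ lies in some $Q\in\mathcal C(J)$ with the following property. If $f:J\to[0,\infty)$ is concave and $\Lambda$-Lipschitz, and $f(\alpha)\le4\eta$, then $|f-f(\alpha)|\le\delta\eta$ on $Q$.
\end{lemma}

\begin{proof}
We may assume that $J=[a,b]$ with $a<b$. Let $\Delta=\min\{\alpha-a,b-\alpha\}$. If $\Delta>0$, concavity places every difference quotient of $f$ at $\alpha$ between $(f(b)-f(\alpha))/(b-\alpha)$ and $(f(\alpha)-f(a))/(\alpha-a)$. Since $f(a),f(b)\ge0$,
\begin{equation}\label{eq:slope}
|f(\alpha')-f(\alpha)|\le4\eta\,|\alpha'-\alpha|/\Delta\qquad\text{for all }\alpha'\in J.
\end{equation}
For $\eta=0$, take $Q=J$ if $\Delta>0$, and $Q=\{\alpha\}$ otherwise. For $\eta>0$, take any member $Q$ containing $\alpha$. If $Q$ comes from one of the two outermost pieces, its length is at most $\delta\eta/\Lambda$, and the Lipschitz bound suffices. Any other piece is no longer than its distance to $\{a,b\}$. In that case $Q$ has length at most $\delta\Delta/4$, and \eqref{eq:slope} applies.
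\end{proof}

\subsection{Algorithm for model fitting}

\begin{algorithm}[Fitting via infeasibility certificates]\label{alg:fit}
The input is a data set and the numbers $\eta,\delta,R$.
\begin{enumerate}[label=\arabic*.]
\item Compute $I$.
\item For each $Q\in\mathcal C(I)$:
\begin{enumerate}[label=(\roman*)]
\item If $\Ls(Q)$ has a solution, return it. Otherwise, obtain a certificate $\mathcal A$.
\item For each $e\in\mathcal A$, compute the interval $J_e=\{\alpha\in Q:M(\alpha)-r_e(\alpha)\le2\eta\}$.
\item For each $e\in\mathcal A$ and each $Q'\in\mathcal C(J_e)$, if $\Ls(Q')$ has a solution, return it.
\end{enumerate}
\item Report failure.
\end{enumerate}
\end{algorithm}

In statements about running time, all input numbers are rationals with at most $b$ bits, where $b\ge\log_2(nT)$.

\begin{theorem}[Guarantees for Algorithm~\ref{alg:fit}]\label{th:fit}
The following statements hold for every data set.
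\begin{enumerate}[label=\textbf{\alph*}.]
\item \textup{[Fit]} Any output lies in $(0,1)\times\Hc_R$ and has misfit at most $(1+\delta)\eta$. If some $\theta\in(0,1)\times\Hc_R$ has $\Jc(\theta)\le\eta$, the algorithm does not fail.
\item \textup{[Complexity]} The algorithm solves $\mathcal O(ndK^2)$ linear programs of the size given in Lemma~\ref{lm:cert}, with $K$ as in \eqref{eq:K}. It can be implemented deterministically in time $T\delta^{-2}\poly(d,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{a}. The first claim follows from Lemma~\ref{lm:cert}\textbf{a}. For the second, let $\theta=(\alpha,H)$ be as stated, so that $\alpha\in I$. Take $Q\in\mathcal C(I)$ from Lemma~\ref{lm:cover}. If $r_j(\alpha)\le\eta$, that lemma applies to $f=r_j+\eta$ and gives $j\in\mathcal Z(Q)$. By \eqref{eq:subb}, $\theta$ satisfies the lower constraints of $\Ls(Q)$. It also satisfies those of $\Ls(Q')$ for every $Q'\subseteq Q$, because $\mathcal Z(Q')\supseteq\mathcal Z(Q)$.

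If $\Ls(Q)$ is feasible, we are done. Otherwise $\theta$ violates the upper constraint of some $e\in\mathcal A$, and \eqref{eq:subc} gives $\alpha\in J_e$. Take $Q'\in\mathcal C(J_e)$ from Lemma~\ref{lm:cover}, and let $j$ be any entry with $M(\alpha)-r_j(\alpha)\le2\eta$. The functions
\[
f_1=r_e+2\eta-r_j,\qquad f_2=r_e+2\eta-M
\]
are concave and $\Lambda$-Lipschitz, and $f_1\ge f_2\ge0$ on $J_e$. Since $r_e\le M$, both are at most $4\eta$ at $\alpha$. On $Q'$, each therefore differs from its value at $\alpha$ by at most $\delta\eta$. Hence
\[
M-r_j=f_1-f_2\le2\eta+2\delta\eta=2\eta'\quad\text{on }Q',
\]
that is, $j\in\mathcal S(Q')$. By \eqref{eq:subc}, $\theta$ satisfies the upper constraints of $\Ls(Q')$, so this system is feasible.

\textbf{b}. At most $K+(4d+2)K^2$ systems are examined, and Lemma~\ref{lm:cert}\textbf{b} gives the number of programs. Each of $I$ and $J_e$ is defined by $\mathcal O(nT)$ affine inequalities in one variable, so one pass over the data computes it. A bounded number of passes computes $\mathcal Z(Q)$ and $\mathcal S(Q)$. All interval endpoints have $\mathcal O(b)$ bits, and $K=\mathcal O(b/\delta)$.

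For the programs we use \cite[Theorem 6.4.9 and Lemma 6.5.15]{GLS}. Given a separation oracle for a rational polyhedron, these results produce an optimal solution and a basic optimal dual solution supported on inequalities returned by the oracle. The number of oracle calls and the remaining work are polynomial in the dimension and in the encoding lengths of the objective and of a single inequality. Here the oracle scans $\mathcal O(T+d)$ constraints, so each program takes time $T\poly(d,b)$.
\end{proof}

\subsection{Trade-off between complexity and accuracy}

Algorithm~\ref{alg:fit} solves the following \emph{gap problem}: distinguish the data sets for which $\Jc\le\eta$ somewhere on $(0,1)\times\Hc_R$ from those for which $\Jc>(1+\delta)\eta$ everywhere on it.

In the Hitting Set problem, one is given two lists of $N$ subsets of a universe of size $c\log N$. The question is whether some set in the first list meets every set in the second. The Hitting Set conjecture \cite{AVW} states that there is no $\nu>0$ such that, for every $c\ge1$, this can be decided in time $\mathcal O(N^{2-\nu})$.

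\begin{theorem}[Optimality of the trade-off]\label{th:lower}
Suppose that the gap problem can be solved in time $\mathcal O(T^{\nu_1}\delta^{-\nu_2}(db)^C)$ for constants $\nu_1,\nu_2,C\ge0$ with $\nu_1+\nu_2/2<2$. Then the Hitting Set conjecture is false.
\end{theorem}

The proof is in the Appendix. Under the conjecture, time linear in $T$ forces the factor $\delta^{-2}$. Taking $\nu_2=0$ shows that an exact test of $\Jc\le\eta$ needs essentially quadratic time. We show next that $\delta=1$ is enough for identification.

\section{Identification under Measurement Noise}

\subsection{Arbitrary data}

The effect of the noise depends on $\kappa=2+\|H^\star\|_\infty$. This number is unknown, so we search for it by doubling.

\begin{algorithm}[Identification]\label{alg:id}
For $\ell=1,2,\dots$, run Algorithm~\ref{alg:fit} on the measured data with $R=2^\ell-2$, $\eta=2^\ell\eps$ and $\delta=1$. Output the first $\widehat\theta=(\widehat\alpha,\widehat H)$ that is returned, together with $\widehat s=\max\{0,M(\widehat\alpha)\}$ computed from the measured data.
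\end{algorithm}

We call $\theta'\in(0,1)\times\Hc$ \emph{confusable} with $\theta^\star$ if some measured data set is within $\eps$ of both the noise-free data and the data generated, at the same points $p(k)$, by $\theta'$ with some saturation level. On that data set, every estimator has error at least $\|\theta'-\theta^\star\|/2$ for one of the two models.

\begin{theorem}[Guarantees for Algorithm~\ref{alg:id}]\label{th:main}
Fix any model and any noise-free data generated by it. The following statements hold for all noise of size at most $\eps$, with constants that depend neither on the noise nor on $\eps$.
\begin{enumerate}[label=\textbf{\alph*}.]
\item \textup{[Fit]} One has $\|\widehat H\|_\infty\le2\kappa$ and $\Jc_0(\widehat\theta)\le6\kappa\eps$. In particular, if $\eps=0$ and $\theta^\star$ is the only exact fit with $\alpha\in(0,1)$, then $\widehat\theta=\theta^\star$.
\item \textup{[Complexity]} Algorithm~\ref{alg:fit} is called at most $\lceil\log_2\kappa\rceil$ times. The total time is $T\poly(d,b,\log\kappa)$.
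\item \textup{[Identification]} There is $\zeta$ such that $\operatorname{dist}(\widehat\theta,\Theta)\le\zeta\eps$ for all $\eps\ge0$. For informative data, this reads
\[
\|\widehat\theta-\theta^\star\|\le\zeta\eps.
\]
If some noise-free entry reaches the level $s^\star$, then $|\widehat s-s^\star|\le2\eps+X|\widehat\alpha-\alpha^\star|$, where $X$ bounds the noise-free values $|x_j|$.
\item \textup{[Optimality]} If the data are informative, there is $\mu>0$ such that, for all sufficiently small $\eps$,
\[
\|\widehat\theta-\theta^\star\|\le6\kappa\mu\eps,
\]
while some parameter at distance $2\mu\eps$ from $\theta^\star$ is confusable with it. If the data are not informative, there is $c>0$ such that, for every $\eps>0$, some parameter at distance at least $c$ from $\theta^\star$ is confusable with it.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{a}. The map $[\cdot]_0^s$ is $1$-Lipschitz and $\alpha\le1$, so
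\begin{equation}\label{eq:pert}
|\Jc_\epsilon(\theta)-\Jc_0(\theta)|\le(2+\|H\|_\infty)\eps.
\end{equation}
Thus $\Jc_\epsilon(\theta^\star)\le\kappa\eps$. By Theorem~\ref{th:fit}, any call with $2^\ell\ge\kappa$ succeeds. As $\kappa\ge2$, the algorithm stops with $2^\ell<2\kappa$. Its output satisfies $2+\|\widehat H\|_\infty\le2^\ell$ and $\Jc_\epsilon(\widehat\theta)\le2\cdot2^\ell\eps$. Then \eqref{eq:pert} gives $\Jc_0(\widehat\theta)\le3\cdot2^\ell\eps\le6\kappa\eps$.

\textbf{b}. This follows from the bound on $\ell$ and Theorem~\ref{th:fit}\textbf{b}.

\textbf{c}. Both $\widehat\theta$ and $\theta^\star$ lie in the polytope $\mathcal K=[0,1]\times\Hc_{2\kappa}$. By Lemma~\ref{lm:sub}, $\mathcal K$ is a finite union of polytopes on which $\Jc_0$ is affine. If $\Jc_0$ vanishes at all their vertices, then $\widehat\theta\in\Theta$. Otherwise, let $\phi>0$ be its least positive value at a vertex.

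Write $\widehat\theta$ as a convex combination of the vertices of one of these polytopes. Let $\lambda$ be the total weight of the vertices at which $\Jc_0>0$, so that $\lambda\phi\le\Jc_0(\widehat\theta)$. If $\lambda<1$, discard these vertices and renormalize. This gives a point of $\Theta$ within $\lambda\operatorname{diam}\mathcal K$ of $\widehat\theta$. If $\lambda=1$, then $\theta^\star$ is such a point. Hence we can take $\zeta=6\kappa\operatorname{diam}(\mathcal K)/\phi$.

For the last claim, the largest noise-free value $r_j(\alpha^\star)$ equals $s^\star$. Each measured value $r_j(\widehat\alpha)$ differs from the noise-free value $r_j(\alpha^\star)$ by at most $2\eps+X|\widehat\alpha-\alpha^\star|$.

\textbf{d}. Every $\theta'\in(0,1)\times\Hc$ with $\Jc_0(\theta')\le2\eps$ is confusable with $\theta^\star$. To see this, leave the points $p(k)$ unperturbed and report the midpoints of the successor states of the two models. If the data are not informative, take $\theta''\in\Theta\setminus\{\theta^\star\}$. By continuity, such parameters $\theta'$ exist arbitrarily close to $\theta''$, so $c=\|\theta''-\theta^\star\|/2$ works.

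Now let the data be informative. Since $\mathcal K$ is a polytope and $\Jc_0$ is piecewise affine, there is a closed ball about $\theta^\star$, of radius $\rho>0$, in which $\alpha\in(0,1)$, the set $\mathcal K$ coincides with a cone with apex $\theta^\star$, and $\Jc_0$ is positively homogeneous in $\theta-\theta^\star$. By compactness, the numbers
\[
t_0=\min_{\theta\in\mathcal K,\ \|\theta-\theta^\star\|\ge\rho}\Jc_0(\theta),\qquad
\mu=\max_{\theta\in\mathcal K,\ \|\theta-\theta^\star\|=\rho}\frac{\rho}{\Jc_0(\theta)}
\]
are positive and finite. Suppose that $6\kappa\eps<t_0$. Then $\widehat\theta$ lies in the ball, and homogeneity gives $\|\widehat\theta-\theta^\star\|\le\mu\Jc_0(\widehat\theta)\le6\kappa\mu\eps$. Since $2\eps<t_0$, the segment from $\theta^\star$ to a maximizer in the definition of $\mu$ contains a point $\theta'$ with $\Jc_0(\theta')=2\eps$. Its distance to $\theta^\star$ is $2\mu\eps$.
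\end{proof}

Statement \textbf{d} shows that informativity cannot be weakened, and that the error for small noise is optimal up to the factor $6\kappa$. The matrix $H^\star$ is proportional to the Euler step, so $\kappa$ is close to $2$ when that step is small.

\begin{remark}[Cost under the rank condition]
We have not optimized the polynomial in \textbf{b}, so that bound improves on \cite{WC} when $T$ is large compared with $d$ and $b$. Under the rank condition, the scalar objective of \cite{WC} can itself be computed on $(0,1)$, with or without noise, in $\mathcal O(nT(d^2+\log nT))$ arithmetic operations.

Indeed, that objective is a sum over nodes of least-squares residuals on the entries declared unsaturated. Each entry is declared saturated on at most two intervals of $\alpha$. Computing the envelope $M$, searching along it and sorting give all their endpoints in $\mathcal O(nT\log nT)$ operations. A sweep through them makes $\mathcal O(nT)$ insertions and deletions. Each one updates the inverse Gram matrix of one node, and its quadratic in $\alpha$, in $\mathcal O(d^2)$ operations by the Sherman--Morrison formula. Performing insertions before deletions keeps these matrices invertible. The initial inversions fit within the bound because the rank condition forces $T\ge d-1$. \hfill$\square$
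\end{remark}

\subsection{Probabilistic condition for informativity}

The constants in Theorem~\ref{th:main} depend on the data. For random samples they can be made explicit.

\begin{assumption}\label{as:random}
The set $\Hc$ excludes self-loops. The noise-free points $p(k)$ are independent copies of a vector $p=(x,u)$ with $\|x\|_\infty\le X$. There are $\Gamma,\sigma>0$ such that:
\begin{enumerate}[label=\textbf{\alph*}.]
\item for each $i$, the conditional density of $x[i]$ given the other coordinates of $p$ is at most $\Gamma$;
\item for each Euclidean unit vector $v$, the density of $v^\top p$ is at most $\Gamma$;
\item for each $i$, $\Pr(0<h_i^{\star\top}p<s^\star)\ge\sigma$.
\end{enumerate}
\end{assumption}

For instance, independent coordinates that are uniform on intervals of length at least $w$ satisfy \textbf{a} and \textbf{b} with $\Gamma=\sqrt2/w$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ \cite{Ball}.

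\begin{proposition}[Sample size and explicit error]\label{pr:random}
There is a universal constant $C$ with the following property. Let Assumption~\ref{as:random} hold, let $\beta\in(0,1)$, and suppose that
\[
T\ge\frac C\sigma\Big(d\log\frac2\sigma+\log\frac n\beta\Big).
\]
Then, with probability at least $1-\beta$, the data are informative and, for all $\eps$, all noise of size at most $\eps$ and all $i$,
\[
|\widehat\alpha-\alpha^\star|\le24\kappa\Gamma\eps,\qquad
\min\{\|\widehat h_i-h_i^\star\|_2,\|h_i^\star\|_2\}\le\frac{48\kappa\Gamma(1+4\Gamma X)}{\sigma}\,\eps.
\]
\end{proposition}

In particular, the last expression bounds the error in row $i$ as soon as it is smaller than $\|h_i^\star\|_2$.

\begin{proof}
Fix $i$, and write $z=h_i^\top p$ and $z^\star=h_i^{\star\top}p$. As $\alpha,h_i,s,t$ vary, the sets
\[
E=\big\{p:\big|(\alpha-\alpha^\star)x[i]+[z]_0^s-[z^\star]_0^{s^\star}\big|>t\big\}
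\]
are Boolean combinations of a bounded number of half-spaces of $\mathbb R^d$. They therefore form a class of VC dimension $\mathcal O(d)$. For a class of VC dimension $V$, an independent sample of size $\mathcal O(\gamma^{-1}(V\log(2/\gamma)+\log(2/\beta')))$ meets every member of probability at least $\gamma$, except with probability $\beta'$ \cite{BEHW}. We apply this with $\gamma=\sigma/4$ and $\beta'=\beta/n$, and work on the event that it holds for all nodes.

Take any $\theta\in[0,1]\times\Hc$. Let $t=\Jc_0(\theta)$, and let $s$ attain this misfit. Then $E$ contains no sample, so $\Pr(E)<\sigma/4$. Neither $z$ nor $z^\star$ depends on $x[i]$. If $\alpha\ne\alpha^\star$, conditioning on the other coordinates gives $1/2\le\Pr(E^c)\le2\Gamma t/|\alpha-\alpha^\star|$. Hence $|\alpha-\alpha^\star|\le4\Gamma t$.

Put $t'=(1+4\Gamma X)t$. The event $E^c\cap\{0<z^\star<s^\star\}$ has probability at least $3\sigma/4$, and on it $|[z]_0^s-z^\star|\le t'$. Since $[z]_0^s\in\{0,s,z\}$, one of the events
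\[
|z^\star|\le t',\qquad|z^\star-s|\le t',\qquad|z-z^\star|\le t'
\]
has probability at least $\sigma/4$. Assumption~\ref{as:random}\textbf{b} then gives
\[
\min\{\|h_i-h_i^\star\|_2,\|h_i^\star\|_2\}\le8\Gamma t'/\sigma.
\]
By Assumption~\ref{as:random}\textbf{c}, $h_i^\star\ne0$, so $t=0$ forces $\theta=\theta^\star$. For $\theta=\widehat\theta$, Theorem~\ref{th:main}\textbf{a} gives $t\le6\kappa\eps$, and the error bounds follow.
\end{proof}

\begin{remark}[Sharpness of the sample size]
Suppose that row $i$ is constrained only by $h_i[i]=0$, and that equality holds for it in Assumption~\ref{as:random}\textbf{c}. Almost surely no sample has $z^\star\in\{0,s^\star\}$. If fewer than $d-1$ samples are unsaturated at node $i$, a small change of $h_i^\star$ orthogonal to them preserves the data. By Markov's inequality, the data are informative with probability at most $T\sigma/(d-1)$. For fixed $\beta$, our sample size is thus optimal up to the factor $\log(2/\sigma)$.

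In comparison, \cite[Proposition IV.4]{WC} needs $T$ of order $d/\sigma_2$. Here $\sigma_2$ is the probability that $x[i]<x^+[i]<\gamma$ at all nodes simultaneously, for a level $\gamma$ that cannot exceed $s^\star$. If $x$ is uniform on the state space $[0,s^\star/(1-\alpha^\star)]^n$, then $\sigma_2\le(1-\alpha^\star)^n$. \hfill$\square$
\end{remark}

\section{Example}\label{sec:example}

We give closed-loop data that are informative but violate the rank condition. Let $n=m=1$, $W=0$, $(\alpha^\star,B^\star,s^\star)=(1/2,1,4)$ and $u=x$. The map \eqref{eq:rank} then has a nontrivial kernel, however many samples are taken. Consider the samples
\[
(x,x^+)=(3,\,9/2),\quad(7,\,15/2),\quad(8,\,8).
\]
The three ratios $x^+/x$ are distinct. An exact fit must therefore have $B>0$ and at most one sample with $Bx\le s$. The last two samples are then saturated, which gives $\alpha=1/2$ and $s=4$. The first sample gives $B=1$. The data are informative, so Algorithm~\ref{alg:id} recovers all three parameters with error $\mathcal O(\eps)$.

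The scalar objective of \cite{WC} has a second, false global minimizer on these data. At $\alpha=3/4$ one has $r=(9/4,9/4,2)$. The first two entries are declared saturated and the third is fitted by $B=1/4$, so that objective vanishes. The lower constraints in \eqref{eq:subb} reject this candidate, because $z_1=3/4<r_1$.

\section{Conclusions}

A linear-threshold network can be identified from any informative data set, with error linear in the noise and in time nearly linear in the number of samples. Keeping the inequalities supplied by saturated measurements removes the rank condition. Using infeasibility certificates to guide the search over the time constant gives the running time. It remains open whether the factor $6\kappa$ can be replaced by a universal constant at the same cost, and whether Proposition~\ref{pr:random} extends to samples from a single trajectory.

\section*{Appendix}

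\begin{proof}[Proof of Theorem~\ref{th:lower}]
Represent the sets by vectors in $\{0,1\}^D$, where $D=\mathcal O(\log N)$. Fix an integer $g\ge1$, and let $P=\lceil N^{1/(2g)}\rceil$ and $L=P^g$. Repeating members if necessary, index the first list as $\xi_{ac}$ with $a,c\in\{0,\dots,L-1\}$. Set
\[
\eta=1,\quad\delta=\frac1{10L},\quad Y=16L^2,\quad G=2g+D+1,\quad R=G+1.
\]
In the data constructed below, $\alpha$ selects $a$ through the lower saturation and $c$ through the upper saturation.

\emph{Step 1: encoding an index.} Let $a_1,\dots,a_g$ be the base-$P$ digits of $a$, most significant first. Define $q^a\in\{0,1\}^{g\times P}$ by $q^a_{i,\beta}=1$ exactly when $\beta=a_i$. For real $q$, put
\[
\Delta_a(q)=\sum_{l\le g}(1-q_{l,a_l}),\qquad
F^\pm_{a,i}(q)=\sum_{l<i}(1-q_{l,a_l})-\sum_{\beta:\ \pm(\beta-a_i)<0}q_{i,\beta}.
\]
At $q=q^{a'}$, the function $\Delta_a$ counts the digits in which $a$ and $a'$ differ, and $-1\le F^\pm_{a,i}\le g$. Moreover,
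\begin{equation}\label{eq:valid}
F^\pm_{a,i}(q^{a'})\ge0\quad\text{if }\pm(a'-a)\ge0.
\end{equation}
Indeed, either an earlier digit differs, or $\pm(a'_i-a_i)\ge0$ and the second sum vanishes.

Conversely, let $\gamma\ge0$. Suppose that $\sum_\beta q_{i,\beta}\ge1-\gamma$ and $F^\pm_{a,i}(q)\ge-\gamma$ for all $i$ and both signs. The sign $+$ may be omitted if $a=0$, and the sign $-$ if $a=L-1$. We claim that
\begin{equation}\label{eq:decode}
\Delta_a(q)+\gamma\le3^{g+1}\gamma.
\end{equation}
Let $E_i=\frac32(3^i-1)\gamma$, and assume inductively that $\sum_{l<i}(1-q_{l,a_l})\le E_{i-1}$. Each of $\sum_{\beta<a_i}q_{i,\beta}$ and $\sum_{\beta>a_i}q_{i,\beta}$ is at most $E_{i-1}+\gamma$; in the omitted cases the sum is empty. Hence $1-q_{i,a_i}\le2E_{i-1}+3\gamma$. Since $3E_{i-1}+3\gamma=E_i$, the induction continues and proves \eqref{eq:decode}.

\emph{Step 2: the data.} Take $n=m=2+2gP+D$, and let $\Hc$ exclude only self-loops. All nodes except the first have state and successor zero in every sample. Write the input weights of the first node as $(\lambda_0,\lambda_1,w)$, where $w=(q,q',v)$ with $q,q'\in\mathbb R^{g\times P}$ and $v\in\mathbb R^D$.

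For affine functions $r(\alpha)=y-\alpha x$ and $\psi(w)=\psi_0+\psi_1^\top w$, let $\langle r,\psi\rangle$ be the sample with input $(y+\psi_0,-x,\psi_1)$ in which the first node has state $x$ and successor $y$. The entry of that node satisfies
\begin{equation}\label{eq:gadget}
z-r(\alpha)=\psi(w)+(y+\psi_0)(\lambda_0-1)-x(\lambda_1-\alpha).
\end{equation}
Define the following affine functions of $\alpha$:
\[
t=L\alpha-\tfrac12,\qquad\tau_a=4L(t-a),\qquad m_a=4Y+6\big((t-L)^2-(t-a)^2\big).
\]
We include the following samples, for all indices and both signs.
\begin{enumerate}[label=(\roman*)]
\item $\langle2Y\pm1,\mp1\rangle$, $\langle2Y\pm1-Y\alpha,\mp1\rangle$ and $\langle m_a,0\rangle$.
\item $\langle3,\varphi/G-1\rangle$, where $\varphi$ is any of
\[
\textstyle\sum_\beta q_{i,\beta}-1,\quad\sum_\beta q'_{i,\beta}-1,\quad\xi_{ac}[l]-v[l]+\Delta_a(q)+\Delta_c(q'),\quad e^\top v-1,
\]
and $e$ ranges over the second list.
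\item $\langle1+(\frac34\pm(t-a))/L,\ \varphi/G-1\rangle$, where $\varphi=F^\pm_{a,i}(q)$.
\item $\langle m_a-2-(\frac34\pm(\tau_a-c))/L,\ 1-\varphi/G\rangle$, where $\varphi=F^\pm_{c,i}(q')+\Delta_a(q)$.
\end{enumerate}
For $\alpha\in[0,1]$, we have $m_a\in[3Y,5Y]$, and every function $r$ above takes values in $[0,6Y]$. Thus $|x|,|y|\le6Y$. Also $|\psi_0|\le2$. The only negative states occur in (iii) and equal $-\eta$, as can happen with noisy measurements.

\emph{Step 3: a hitting set gives a fit.} Suppose that $\xi_{ac}$ meets every set in the second list. Choose $\alpha\in(0,1)$ so that $t=a+c/(4L)$. Let $\lambda_0=1$, $\lambda_1=\alpha$ and $w=(q^a,q^c,\xi_{ac})$, and let all other weights be zero. Then $\|H\|_\infty\le R$, $\tau_a=c$ and $z-r=\psi(w)$. Every $\varphi$ is at most $G$.

We first show that $M=m_a$. For $a'\ne a$, we have $|t-a'|\ge3/4\ge3|t-a|$, and so
\[
m_a-m_{a'}\ge\tfrac{16}3(t-a')^2\ge4|t-a'|.
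\]
In a sample of type (iv) with any index $a'$, we have $r\le m_{a'}-1+4|t-a'|$. This is at most $m_a$, both for $a'\ne a$ and for $a'=a$. All remaining functions $r$, other than the $m_{a'}$, are at most $2Y+1$. Hence $M=m_a$.

We now check \eqref{eq:sub} with $\eta=1$. It is immediate for the zero nodes and for type (i). It holds for type (ii) because $0\le\varphi\le G$. For type (iii) with index $a'$, either $\varphi\ge0$ by \eqref{eq:valid}, or $\pm(a-a')\le-1$, in which case $r\le1$. For type (iv) with index $a'\ne a$, we have $\varphi\ge-1+1=0$. For type (iv) with indices $(a,c')$, either $\varphi\ge0$ by \eqref{eq:valid}, or $\pm(c-c')\le-1$, in which case $M-r\le2$. Therefore $\Jc\le1$.

\emph{Step 4: an approximate fit gives a hitting set.} Suppose that $\Jc(\theta)\le1+\delta$, and apply Lemma~\ref{lm:sub} with this tolerance. The first four samples in (i) have $r>2$ and $M-r>4$, so they satisfy $|z-r|\le1+\delta$. By \eqref{eq:gadget}, this gives $2Y|\lambda_0-1|\le\delta$ and $Y|\lambda_1-\alpha|\le2\delta$. Consequently $|z-r-\psi(w)|\le16\delta$ for every sample. Put $\gamma=17G\delta$. Then $\varphi\ge-\gamma$ holds for type (ii), for type (iii) whenever $r>1+\delta$, and for type (iv) whenever $M-r>2+2\delta$.

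Choose $a\in\{0,\dots,L-1\}$ with $|t-a|\le1/2$. The samples of type (iii) with this index have $r\ge1+1/(4L)>1+\delta$. By \eqref{eq:decode}, $\Delta_a(q)+\gamma\le\gamma'$, where $\gamma'=3^{g+1}\gamma$.

Next, choose $c\in\{0,\dots,L-1\}$ nearest to $\tau_a$. The samples of type (iv) with indices $(a,c)$ have
\[
M-r\ge m_a-r\ge2+1/(4L)>2+2\delta,
\]
except possibly for the sign $+$ when $c=0$ and the sign $-$ when $c=L-1$. With these exceptions, $F^\pm_{c,i}(q')\ge-\gamma-\Delta_a(q)\ge-\gamma'$. A second use of \eqref{eq:decode} gives $\Delta_c(q')+\gamma'\le9^{g+1}\gamma$. The samples of type (ii) now yield $v[l]\le\xi_{ac}[l]+9^{g+1}\gamma$ for all $l$. For every $e$ in the second list, it follows that
\[
e^\top\xi_{ac}\ge1-\gamma-9^{g+1}D\gamma.
\]
The right-hand side is positive for large $N$, because $\gamma=\mathcal O(N^{-1/2}\log N)$. Thus $\xi_{ac}$ is a hitting set.

\emph{Step 5: size of the instance.} For fixed $g$, we have $T=\mathcal O(N\log N)$, $\delta^{-1}=\mathcal O(N^{1/2})$, $d=\mathcal O(N^{1/(2g)})$ and $b=\mathcal O(\log N)$. Up to logarithmic factors, the instance is built in time $N^{1+1/(2g)}$ and solved in time $N^{\nu_1+\nu_2/2+C/(2g)}$. Both exponents are below $2$ for a choice of $g$ that depends only on $\nu_1,\nu_2,C$. This contradicts the conjecture.
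\end{proof}

\end{document}
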